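\documentclass[10pt]{article}
\usepackage[a4paper,margin=32mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Om}{\Omega}
\newcommand{\Hm}{\mathcal{H}^{N-1}}
\newcommand{\GD}{\Gamma_{\mathrm{Dir}}}
\newcommand{\GN}{\Gamma_{\mathrm{Neu}}}
\newcommand{\muD}{\mu_{\mathrm{Dir}}}
\newcommand{\opt}{\mathrm{opt}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tr}{Tr}

\title{An elementary proof of the existence of optimal elastic shapes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We give a short, self-contained proof of the existence theorems of Hinz, Magoul\`es, Rozanova-Pierrat, Rynkovskaya and Teplyaev for linearly elastic structures loaded on the moving boundary. The shapes are confined uniform domains in $\R^N$ of fixed volume, and their boundary measures are upper $d$-regular with $d>N-2$. We show that, for fixed parameters, they form a compact class on which the energy is continuous. Elementary estimates for harmonic functions replace Jones' extension theorem and Korn's inequality, and no capacities are used. The classes in the original preprint need not be closed, and an example shows that they need not contain an optimal shape. We therefore obtain the optimal shapes in their closures.
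\end{abstract}

\section{Introduction}

A structure of given volume is clamped along part of its surface and exposed to body and surface forces. Is there an admissible shape that deforms least? For architectural design this question arises in \cite{Dap}. If the moving boundary carries no load, the method of Chenais \cite{Che,HP} answers it for uniformly Lipschitz shapes. A load such as snow on a roof makes the problem harder, because surface measures need not converge to the surface measure of the limit shape.

Hinz, Magoul\`es, Rozanova-Pierrat, Rynkovskaya and Teplyaev \cite{HMRRT} state two existence theorems for this situation. In their Theorem 4 a Lipschitz shape with a generalized surface measure realizes the infimum of the energy. In their Theorem 5 the minimum is attained among uniform domains with possibly fractal boundary measures. The argument draws on Jones' extension theorems \cite{Jon}, the Korn inequality of Dur\'an and Muschietti \cite{DM}, trace theorems based on capacities \cite{AH,Bie}, a uniform Poincar\'e inequality, and compactness and convergence results from \cite{HRT1,MNOR}. The later work \cite{HRT2} on scalar equations also relies on Jones' theorems and on capacities.

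We keep the direct method but use none of these results. The main observation is that, after subtracting a field with zero boundary values, one only has to estimate and extend a \emph{harmonic} field. Its derivatives are controlled pointwise by averages, so it suffices to integrate along a single curve, and the extension is given by a one-line formula. No Whitney cubes, reflections or partitions of unity are needed. We obtain that every displacement is a rigid motion plus the restriction of a field on $\R^N$ controlled by the strain, Proposition \ref{P:main}. Uniform coercivity then becomes a statement about the finite-dimensional space of rigid motions. Both existence theorems follow from one continuity result, Theorem \ref{T:cont}.

The statements in \cite{HMRRT} (we always refer to the preprint of October 2020) need one repair. The classes there are asserted to be compact, but they forbid the moving boundary to touch the confinement, and this condition is not closed. Appendix \ref{A:ex} shows that both theorems can fail for this reason. Our Theorems \ref{T:lip} and \ref{T:uni} place the optimal shape in the closure of the given class and do not change the infimum. In particular, they give the original conclusions whenever the original class is closed. As in the well-posedness theorem of \cite{HMRRT}, the upper regularity exponent must satisfy $d>N-2$. We do not discuss the special roof classes of that paper.

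Several ideas are borrowed. The estimate in Proposition \ref{P:main} is essentially known from \cite{Jon,DM}; our contribution is its short proof. The harmonic splitting is the approach of Kondratiev and Oleinik to Korn's inequality \cite{KO}, and the duality argument in Step 2 is that of Drelichman and Dur\'an \cite{DD}. Shvartsman \cite{Shv} used McShane's formula \cite{McS} with weighted geodesic distances to extend Sobolev functions of exponent $p>N$. Lemma \ref{L:geo} is classical, see \cite{Vai}, and Lemma \ref{L:trace} is the usual dyadic averaging argument; for its part (iii) compare \cite[Lemma 2.1]{HRT2}. Compactness of classes of uniform domains was proved in \cite{HRT1,DLW}. We include proofs of all these steps.

Section \ref{S:not} fixes the notation, and Section \ref{S:well} contains the estimates and the well-posedness result. Compactness and continuity are proved in Section \ref{S:cont} and applied to Lipschitz shapes in Section \ref{S:lip} and to uniform shapes in Section \ref{S:uni}. Appendix \ref{A:cone} records a geometric fact needed only in the Lipschitz case, and Appendix \ref{A:ex} contains the counterexample.

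\section{Notation}\label{S:not}

Throughout we fix $N\ge2$, a bounded Lipschitz domain $D\subset\R^N$, a volume $c_v>0$ and a compact set $\GD\subset\partial D$ with $\Hm(\GD)>0$. We put $\muD=\Hm|_{\GD}$. We also fix a ball $B_0\supset\overline D$ and a function $\chi\in C_c^\infty(B_0)$ equal to $1$ near $\overline D$. Lebesgue measure is denoted by $\lambda^N$, and $\delta_\Om(x)=\dist(x,\R^N\setminus\Om)$ is abbreviated to $\delta(x)$. Positive constants $C$ and $c$ depend only on the fixed data and parameters, never on the individual shape.

Let $X=W^{1,2}(\R^N)^N$ and $e(u)=\frac12(\nabla u+(\nabla u)^t)$. A \emph{rigid motion} is a map $x\mapsto Wx+b$ with $W$ skew-symmetric. For $w\in X$ we write $w_r(x)$ for the mean of $w$ over $B(x,r)$, and $\widetilde w(x)=\lim_{r\to0}w_r(x)$ where the limit exists. The centered Hardy--Littlewood maximal operator is denoted by $M$; it is bounded on $L^2(\R^N)$.

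A domain $\Om$ is an \emph{$(\eps,\infty)$-domain}, $0<\eps\le1$, if any two distinct points $x,y\in\Om$ are joined by a curve $\gamma$ in $\Om$ with
\begin{equation}\label{E:jones}
\operatorname{length}(\gamma)\le\frac{|x-y|}{\eps},\qquad
\delta(z)\ge\eps\,\frac{|z-x|\,|z-y|}{|x-y|}\quad(z\in\gamma).
\end{equation}
Given $d>N-2$ and $\Lambda>0$, we consider Borel measures $\nu$ on $\overline D$ with
\begin{equation}\label{E:growth}
\nu(B(x,r))\le\Lambda r^d,\qquad x\in\R^N,\ r>0 .
\end{equation}
The measure $\muD$ satisfies such a bound with exponent $N-1$. The class
\begin{multline*}
\mathcal K=\{(\Om,\nu)\mid \Om\subset D\text{ is an $(\eps,\infty)$-domain},\ \lambda^N(\Om)=c_v,\\
\GD\cup\supp\nu\subset\partial\Om,\ \nu\text{ satisfies \eqref{E:growth}}\}
\end{multline*}
will, for suitable $\eps,d,\Lambda$, contain all the admissible shapes. In Section \ref{S:well}, $\Om$ always denotes an $(\eps,\infty)$-domain in $D$ of volume $c_v$.

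\section{Uniform estimates and well-posedness}\label{S:well}

Put $\kappa=\eps/2$. One of the distances $|z-x|$, $|z-y|$ is at least $|x-y|/2$, so on a curve as in \eqref{E:jones}
\begin{equation}\label{E:cigar}
\delta(z)\ge\kappa\min\{|z-x|,|z-y|\}.
\end{equation}
Since $\delta$ is $1$-Lipschitz and $\kappa\le1$, this implies
\begin{equation}\label{E:deep}
\delta(z)\ge\tfrac\kappa2\min\{\delta(x),\delta(y)\}.
\end{equation}

\begin{lemma}\label{L:geo}
There are $r_0=r_0(N,c_v)>0$ and $K=K(\eps)\ge1$ with the following properties.
\begin{enumerate}
\item[(i)] For $x\in\overline\Om$ and $0<r\le r_0$ there is a point $z$ with $|z-x|=r$ and $\delta(z)\ge\kappa r$. Consequently $\lambda^N(\partial\Om)=0$.
\item[(ii)] Any distinct $x,y\in\Om$ are joined by a unit speed curve $\gamma:[0,\ell]\to\Om$ with $\ell\le K|x-y|$ and $\min\{t,\ell-t\}\le K\delta(\gamma(t))$ for all $t$.
\end{enumerate}
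\end{lemma}

\begin{proof}
(i) Choose $r_0$ with $\lambda^N(B(0,2r_0))<c_v$. Join $x\in\Om$ to a point $y\in\Om\setminus B(x,2r_0)$ and apply \eqref{E:cigar} to a point of the curve at distance $r$ from $x$. The case $x\in\partial\Om$ follows by passing to a limit. Thus $\partial\Om$ has no point of Lebesgue density one.

(ii) Let $r=|x-y|$. On a curve as in \eqref{E:jones} choose points $x_j,y_j$ with $|x_j-x|=|y_j-y|=2^{-j}r$ for $j\ge1$. Join consecutive terms of $\dots,x_2,x_1,y_1,y_2,\dots$ by curves as in \eqref{E:jones}, and let $\gamma$ be the concatenation. Give the piece $x_1y_1$ order $0$, and the pieces $x_{j+1}x_j$ and $y_jy_{j+1}$ order $j$. A piece of order $j$ has length at most $2^{-j}r/\kappa$, and $\delta\ge\kappa^22^{-j-2}r$ on it by \eqref{E:cigar} and \eqref{E:deep}. Its points are within arclength $2^{1-j}r/\kappa$ of an end of $\gamma$. Hence $K=8\kappa^{-3}$ works.
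\end{proof}

The next result takes the place of both Korn's inequality and the extension theorem.

\begin{proposition}\label{P:main}
For every $u\in W^{1,2}(\Om)^N$ there are a rigid motion $R$ and a field $w\in X$ such that
\[
u=R+w\ \text{ in }\Om,\qquad \|w\|_X\le C\|e(u)\|_{L^2(\Om)} .
\]
\end{proposition}

\begin{proof}
Write $E=\|e(u)\|_{L^2(\Om)}$.

\emph{Step 1: reduction to a harmonic field.} Let $v$ be the projection of $u$ onto $W_0^{1,2}(\Om)^N$ with respect to the Dirichlet integral. Then $\psi=u-v$ is harmonic. Integration by parts gives, for $\phi\in C_c^\infty(\Om)^N$,
\[
\int_\Om\nabla v:\nabla\phi\,dx=\int_\Om\nabla u:\nabla\phi\,dx
=\int_\Om\bigl(2e(u)-(\operatorname{tr}e(u))I\bigr):\nabla\phi\,dx .
\]
Letting $\phi\to v$ we get $\|\nabla v\|_{L^2(\Om)}\le CE$. So $v$, extended by zero outside $\Om\subset B_0$, satisfies $\|v\|_X\le CE$, and $\|e(\psi)\|_{L^2(\Om)}\le CE$.

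\emph{Step 2: removing a rotation.} The entries $e_{ij}$ of $e(\psi)$ are harmonic, and $\partial_j\partial_k\psi_i=\partial_je_{ik}+\partial_ke_{ij}-\partial_ie_{jk}$. The interior gradient estimate for harmonic functions therefore gives
\[
|\nabla^2\psi(p)|\le C\int_{B(p,\delta(p)/2)}|e(\psi)(z)|\,\delta(z)^{-N-1}dz,\qquad p\in\Om,
\]
where we used that $\frac12\delta(p)\le\delta(z)\le\frac32\delta(p)$ on this ball. Integrate over $p=\gamma(t)$, with $\gamma$ from Lemma \ref{L:geo}(ii). If $t\le\ell/2$ and $z$ lies in the ball around $\gamma(t)$, then $t\le2K\delta(z)$ and $|z-x|<3K\delta(z)$. The other half of $\gamma$ is symmetric. By Fubini's theorem,
\[
|\nabla\psi(x)-\nabla\psi(y)|\le C\bigl(S(x)+S(y)\bigr),\qquad
S(x):=\int_{\{z\in\Om:\,|z-x|<3K\delta(z)\}}\frac{|e(\psi)(z)|}{\delta(z)^{N}}\,dz .
\]
For $0\le\phi\in L^2(\R^N)$, Fubini's theorem also gives
\[
\int_\Om S\phi\,dx\le C\int_\Om|e(\psi)|\,M\phi\,dz\le CE\|\phi\|_{L^2}.
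\]
Hence $\|S\|_{L^2(\Om)}\le CE$. Choose $y\in\Om$ at which $(S+|e(\psi)|)^2$ does not exceed its mean over $\Om$, and let $W$ be the skew-symmetric part of $\nabla\psi(y)$. Then
\begin{equation}\label{E:korn}
\|\nabla\psi-W\|_{L^2(\Om)}\le CE .
\end{equation}

\emph{Step 3: extension.} Let $\varphi$ be a component of the harmonic field $\psi-Wx$, and put
\[
h=K(3K)^N M(\mathbf 1_\Om|\nabla\varphi|),\qquad \rho(x,y)=\inf_P\int_Ph\,ds,
\]
the infimum being taken over all polygonal paths $P$ from $x$ to $y$ in $\R^N$. By \eqref{E:korn}, $\|h\|_{L^2}\le CE$. We claim that
\begin{equation}\label{E:lip}
|\varphi(x)-\varphi(y)|\le\rho(x,y),\qquad x,y\in\Om .
\end{equation}
Let $P:[0,l]\to\R^N$ be such a path with unit speed, and let $\gamma$ be as in Lemma \ref{L:geo}(ii), so that $\ell/K\le|x-y|\le l$. For $t\le\ell/2$ and $z=\gamma(t)$ we have $|P(t/K)-z|\le2t\le2K\delta(z)$. Thus $B(z,\delta(z))\subset B(P(t/K),3K\delta(z))$, and the mean value property of $\nabla\varphi$ yields
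\[
|\nabla\varphi(\gamma(t))|\le K^{-1}h(P(t/K)).
\]
So the integral of $|\nabla\varphi|$ over the first half of $\gamma$ is at most the integral of $h$ over the first half of $P$. The same holds for the second halves, and \eqref{E:lip} follows.

The function $h$ is locally bounded on the open set $O=\R^N\setminus\partial\Om$, and it is locally integrable on almost every line of a given direction. Hence $\rho$ is a finite pseudometric on $O$, and $\rho(x,x')\to0$ as $x'\to x\in O$. By \eqref{E:lip} and the triangle inequality, McShane's formula
\[
F(x)=\inf_{y\in\Om}\bigl(\varphi(y)+\rho(x,y)\bigr)
\]
defines a continuous function on $O$ with $F=\varphi$ in $\Om$ and $|F(x)-F(x')|\le\rho(x,x')$. Since $O$ has full measure, for every $\eta\in\R^N$ we have $|F(x+\eta)-F(x)|\le|\eta|\int_0^1h(x+t\eta)\,dt$ for almost all $x$. Therefore
\[
\|F(\cdot+\eta)-F\|_{L^2(\R^N)}\le CE\,|\eta| .
\]
Integration of the square in $\eta$ gives $\int_{B_0}\int_{B_0}|F(x)-F(x')|^2dx\,dx'\le CE^2$. So $\|F-b\|_{L^2(B_0)}\le CE$ for some constant $b$, and the difference quotient criterion improves this to $\|F-b\|_{W^{1,2}(B_0)}\le CE$.

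Collect the components into vectors, again called $F$ and $b$. Then $R=Wx+b$ and $w=v+\chi(F-b)$ are as required.
\end{proof}

In particular, every $u\in W^{1,2}(\Om)^N$ has an extension in $X$, namely $\chi R+w$. We turn to boundary values.

\begin{lemma}\label{L:trace}
Let $\nu$ be a measure on $\overline D$ satisfying \eqref{E:growth}, let $\tau=(d-N+2)/2>0$, and let $w\in X$.
\begin{enumerate}
\item[(i)] $\nu$-almost every point is a Lebesgue point of $w$, and
\[
\|\widetilde w-w_r\|_{L^2(\nu)}\le Cr^\tau\|w\|_X\quad(0<r\le1),\qquad
\|\widetilde w\|_{L^2(\nu)}\le C\|w\|_X .
\]
\item[(ii)] If $\supp\nu\subset\overline\Om$, then $\widetilde w\in L^2(\nu)^N$ depends only on $w|_\Om$.
\item[(iii)] If measures $\nu_n$ on $\overline D$ satisfy \eqref{E:growth} and converge weakly to $\nu$, and if $w_n\rightharpoonup w$ in $X$, then $\int\widetilde g\cdot\widetilde w_n\,d\nu_n\to\int\widetilde g\cdot\widetilde w\,d\nu$ for every $g\in X$.
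\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $o_r(x)$ be the mean of $|w-w_r(x)|$ over $B(x,r)$. By Poincar\'e's inequality on balls and Fubini's theorem,
\[
\int o_r^2\,d\nu\le Cr^{2-N}\int_{\R^N}|\nabla w(y)|^2\,\nu(B(y,r))\,dy\le Cr^{2\tau}\|w\|_X^2 .
\]
Thus $\Sigma=\sum_{j\ge0}o_{2^{-j}r}$ has norm at most $Cr^\tau\|w\|_X$ in $L^2(\nu)$. Since $|w_{t/2}-w_t|\le2^No_t$, every $x$ with $\Sigma(x)<\infty$ is a Lebesgue point, and $|\widetilde w(x)-w_r(x)|\le2^N\Sigma(x)$ there. This proves the first estimate. The second follows because $\|w_1\|_{L^2(\nu)}\le C\|w\|_{L^2}$, again by Fubini's theorem.

(ii) If $w=0$ in $\Om$, then $\widetilde w$ vanishes at every Lebesgue point in $\overline\Om$, by Lemma \ref{L:geo}(i).

(iii) By (i), replacing the fields by their means at scale $r$ changes all the integrals by $O(r^\tau)$, uniformly in $n$. For fixed $r$ these means are continuous, and $(w_n)_r\to w_r$ uniformly on $\overline D$ by Rellich's theorem. Let $n\to\infty$ and then $r\to0$.
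\end{proof}

For $u\in W^{1,2}(\Om)^N$ we can now set $\Tr u=\widetilde w$, where $w\in X$ is any extension of $u$. This is the trace used in \cite{HMRRT}. For $(\Om,\nu)\in\mathcal K$, the space
\[
V(\Om)=\{u\in W^{1,2}(\Om)^N\mid\Tr u=0\ \ \muD\text{-a.e.}\}
\]
consists of the restrictions to $\Om$ of the elements of
\[
V=\{w\in X\mid\widetilde w=0\ \ \muD\text{-a.e.}\}.
\]
This is a closed subspace of $X$ that does not depend on the shape.

Fix forces $f\in L^2(D)^N$ and $g\in W^{1,2}(D)^N$, and extend $g$ to an element of $X$. Fix also a bounded measurable family of linear maps $A(x)$, $x\in D$, with $A(x)T:T\ge\alpha|T|^2$ for all symmetric matrices $T$ and some $\alpha>0$. This includes the coefficients of \cite{HMRRT} and the Lam\'e law. A \emph{weak solution} of the elasticity system is a field $u\in V(\Om)$ with
\begin{equation}\label{E:weak}
\int_\Om Ae(u):e(\theta)\,dx=L_{\Om,\nu}(\theta):=\int_\Om f\cdot\theta\,dx+\int\widetilde g\cdot\widetilde\theta\,d\nu,\qquad\theta\in V .
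\end{equation}
In the notation of \cite{HMRRT}, the boundary measure is $\mu_{\partial\Om}=\muD+\nu$, and the traction is the trace of $g$ on the moving boundary.

\begin{theorem}\label{T:well}
For every $(\Om,\nu)\in\mathcal K$ there is a unique weak solution. It has an extension $U\in V$ with $\|U\|_X\le C(\|f\|_{L^2(\Om)}+\|g\|_X)$.
\end{theorem}

\begin{proof}
The zero set of a nonzero rigid motion is empty or affine of dimension at most $N-2$, because a nonzero skew-symmetric matrix has rank at least two. Hence $\|\cdot\|_{L^2(\muD)}$ is a norm on the finite-dimensional space of rigid motions.

Given any $u\in V(\Om)$, write $u=R+w$ as in Proposition \ref{P:main} and put $U=\chi R+w\in V$. Since $R=-\widetilde w$ holds $\muD$-a.e., Lemma \ref{L:trace}(i) gives
\[
\|U\|_X\le C\|R\|_{L^2(\muD)}+\|w\|_X\le C\|w\|_X\le C\|e(u)\|_{L^2(\Om)} .
\]
Thus $\|e(\cdot)\|_{L^2(\Om)}$ is equivalent to the quotient norm that $V(\Om)$ inherits from $V$, and it makes $V(\Om)$ a Hilbert space. By Lemma \ref{L:trace}, $L_{\Om,\nu}$ is a functional on this space of norm at most $C(\|f\|_{L^2(\Om)}+\|g\|_X)$. The Lax--Milgram lemma concludes the proof.
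\end{proof}

\section{Compactness of shapes and continuity of the energy}\label{S:cont}

Fix $c_1,c_2\ge0$. With $u$ the weak solution for $(\Om,\nu)$, the functional to be minimized is
\[
J(\Om,\nu)=c_1\int_\Om|u|^2dx+c_2\int_\Om Ae(u):e(u)\,dx .
\]
We write $\Om_n\to\Om$ if $\delta_{\Om_n}\to\delta_\Om$ uniformly; this is the usual Hausdorff convergence of open sets. We write $(\Om_n,\nu_n)\to(\Om,\nu)$ if in addition $\nu_n\to\nu$ weakly. In that case every point of $\supp\nu$ is a limit of points of $\supp\nu_n$. Moreover, for $x_n\to x$ and $0<r'<r$ the portmanteau theorem gives
\begin{equation}\label{E:port}
\nu(B(x,r'))\le\liminf_n\nu_n(B(x_n,r)),\qquad
\nu(\overline{B(x,r)})\ge\limsup_n\nu_n(\overline{B(x_n,r')}).
\end{equation}

\begin{theorem}\label{T:cont}
The class $\mathcal K$ is compact. If $(\Om_n,\nu_n)\to(\Om,\nu)$ in $\mathcal K$, then
\begin{enumerate}
\item[(i)] $\mathbf 1_{\Om_n}\to\mathbf 1_\Om$ almost everywhere;
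\item[(ii)] every accumulation point of a sequence $x_n\in\partial\Om_n$ lies in $\partial\Om$, and every point of $\partial\Om$ is the limit of such a sequence;
\item[(iii)] $J(\Om_n,\nu_n)\to J(\Om,\nu)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take any sequence in $\mathcal K$. The functions $\delta_{\Om_n}$ are $1$-Lipschitz and vanish outside $D$, and the masses of the $\nu_n$ are bounded. So along a subsequence $\delta_{\Om_n}\to\delta$ uniformly and $\nu_n\to\nu$ weakly. Put $\Om=\{\delta>0\}\subset D$. Then $\delta\le\delta_\Om$, because $\delta$ is $1$-Lipschitz. Conversely, points of $\R^N\setminus\Om_n$ nearest to a given $x$ accumulate at a zero of $\delta$. Hence $\delta=\delta_\Om$.

Distinct points $x,y\in\Om$ lie in $\Om_n$ for large $n$. Parametrize the corresponding curves \eqref{E:jones} on $[0,1]$ with constant speed. By the Arzel\`a--Ascoli theorem a subsequence converges uniformly, and the limit satisfies \eqref{E:jones} in $\Om$.

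The balls of Lemma \ref{L:geo}(i) also pass to the limit. This shows that every accumulation point of a sequence $x_n\in\overline{\Om_n}$ lies in $\overline\Om$, and that Lemma \ref{L:geo}(i) holds for $\Om$. So $\mathbf 1_{\Om_n}\to\mathbf 1_\Om$ outside the null set $\partial\Om$, which gives (i) and $\lambda^N(\Om)=c_v$. The first part of (ii) follows as well, since $\delta$ vanishes at the points in question. For the second part, note that for large $n$ a given ball around $x\in\partial\Om$ meets both $\Om_n$ and its complement. By (ii), $\GD\cup\supp\nu\subset\partial\Om$, and \eqref{E:growth} follows from \eqref{E:port}. Hence $(\Om,\nu)\in\mathcal K$.

It suffices to prove (iii) along a subsequence of an arbitrary subsequence. We may thus assume that the extended solutions $U_n$ of Theorem \ref{T:well} converge weakly to some $U\in V$, and strongly in $L^2(D)^N$. By (i) and Lemma \ref{L:trace}(iii),
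\begin{equation}\label{E:load}
L_{\Om_n,\nu_n}(\theta_n)\to L_{\Om,\nu}(\theta)\qquad\text{whenever }\theta_n\rightharpoonup\theta\text{ in }X .
\end{equation}
For fixed $\theta\in V$ we have $\mathbf 1_{\Om_n}e(\theta)\to\mathbf 1_\Om e(\theta)$ strongly in $L^2$. So \eqref{E:weak} passes to the limit, and $U|_\Om$ is the weak solution for $(\Om,\nu)$. Testing each equation with its own solution and using \eqref{E:load}, we obtain
\[
J(\Om_n,\nu_n)=c_1\int_{\Om_n}|U_n|^2dx+c_2L_{\Om_n,\nu_n}(U_n)\to
c_1\int_\Om|U|^2dx+c_2L_{\Om,\nu}(U)=J(\Om,\nu).\qedhere
\]
\end{proof}

\section{Lipschitz shapes and the infimum}\label{S:lip}

Let $0<\eps<\pi/2$. A domain $\Om$ has the \emph{$\eps$-cone property} if for each $p\in\partial\Om$ there is a unit vector $\xi$ such that $\Om$ contains the open cone
\[
C(y,\xi)=\{z\mid (z-y)\cdot\xi>|z-y|\cos\eps,\ |z-y|<\eps\}
\]
for all $y\in\overline\Om\cap B(p,\eps)$. Bounded domains with this property are Lipschitz \cite[Theorem 2.4.7]{HP}. Given an open set $G\subset D$ and $\hat c>0$, let $\mathcal L$ be the class of domains $\Om\subset D$ with the $\eps$-cone property and volume $c_v$ such that $\GD\subset\partial\Om$ and $\GN:=\partial\Om\setminus\GD$ satisfies
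\begin{equation}\label{E:area}
\GN\subset\overline G,\qquad\Hm(\GN\cap B(x,r))\le\hat c\,r^{N-1}\quad(x\in\GN,\ r>0).
\end{equation}
We write $\nu_\Om=\Hm|_{\GN}$. The class in \cite[Theorem 4]{HMRRT} is the subclass of $\mathcal L$ in which $\partial\Om\cap\partial D=\GD$ and the lateral surfaces of the cones also lie in $\Om$.

\begin{theorem}\label{T:lip}
Let $\mathcal U\subset\mathcal L$ be nonempty. There are a limit $\Om_\opt\in\mathcal L$ of domains from $\mathcal U$ and a measure $\nu_\opt$ with $\nu_{\Om_\opt}\le\nu_\opt\le C\nu_{\Om_\opt}$ such that
\[
J(\Om_\opt,\nu_\opt)=\inf_{\Om\in\mathcal U}J(\Om,\nu_\Om).
\]
If $\mathcal U$ is closed, for instance if $\mathcal U=\mathcal L$, then $\Om_\opt\in\mathcal U$. If in addition $\nu_\opt=\nu_{\Om_\opt}$, the infimum is a minimum.
\end{theorem}

\begin{proof}
By Lemma \ref{L:cone} in Appendix \ref{A:cone}, the pairs $(\Om,\nu_\Om)$ with $\Om\in\mathcal L$ lie in one class $\mathcal K$, with $d=N-1$ and $\Lambda=2^{N-1}\hat c$. By Theorem \ref{T:cont} some minimizing sequence $(\Om_n,\nu_{\Om_n})$ converges to a pair $(\Om,\nu)\in\mathcal K$, and $J(\Om,\nu)$ is the infimum.

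Given $p\in\partial\Om$, choose $p_n\in\partial\Om_n$ with $p_n\to p$, and pass to a subsequence along which the cone directions $\xi_n$ converge to some $\xi$. Each $y\in\overline\Om\cap B(p,\eps)$ is a limit of points $y_n\in\Om_n\cap B(p_n,\eps)$. For $z\in C(y,\xi)$, a fixed ball around $z$ lies in $C(y_n,\xi_n)\subset\Om_n$ for large $n$, so $z\in\Om$. Thus $\Om$ has the $\eps$-cone property.

For $\phi\in C_c^1(\R^N\setminus\GD)^N$, the divergence theorem gives
\[
\Bigl|\int_{\GN}\phi\cdot\mathbf n\,d\Hm\Bigr|
=\lim_n\Bigl|\int_{\Om_n}\operatorname{div}\phi\,dx\Bigr|\le\int|\phi|\,d\nu,
\]
where $\mathbf n$ is the outer unit normal. Hence $\nu_\Om\le\nu$. Every point of $\GN$ is a limit of points of $\partial\Om_n\setminus\GD$, so \eqref{E:area} now follows from \eqref{E:port}. Therefore $\Om\in\mathcal L$.

Finally, \eqref{E:growth} and the definition of Hausdorff measure give $\nu\le C\Hm|_{\partial\Om}$. In particular $\nu|_{\GD}\le C\muD$, so this part of $\nu$ does not contribute to \eqref{E:weak}. Take $\Om_\opt=\Om$ and $\nu_\opt=\nu|_{\GN}$.
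\end{proof}

\section{Uniform shapes and the minimum}\label{S:uni}

Let $D_0\subset D$ be a nonempty open set, let $N-2<d\le s<N$, and let $\bar c_s,c_d>0$. Denote by $\mathcal A$ the class of pairs $(\Om,\nu)$ such that $\Om$ is an $(\eps,\infty)$-domain of volume $c_v$,
\[
D_0\subset\Om\subset D,\qquad\partial\Om=\GD\cup\supp\nu,
\]
and, for all $x\in\supp\nu$ and $0<r\le1$,
\begin{equation}\label{E:reg}
\nu(B(x,r))\le c_dr^d,\qquad\nu(\overline{B(x,r)})\ge\bar c_sr^s .
\end{equation}
The class in \cite[Theorem 5]{HMRRT} is the subclass of $\mathcal A$ given by the two further conditions
\[
\text{(a)}\quad\partial\Om\cap\partial D=\GD,\qquad\qquad
\text{(b)}\quad(\muD+\nu)(\GD\cap\supp\nu)=0 .
\]

\begin{theorem}\label{T:uni}
The class $\mathcal A$ is compact. For every nonempty $\mathcal U\subset\mathcal A$ there is a pair $(\Om_\opt,\nu_\opt)\in\overline{\mathcal U}\subset\mathcal A$ with
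\[
J(\Om_\opt,\nu_\opt)=\min_{\overline{\mathcal U}}J=\inf_{\mathcal U}J .
\]
In particular, $J$ attains its minimum on every nonempty closed subclass of $\mathcal A$, including $\mathcal A$ itself if it is nonempty.
\end{theorem}

\begin{proof}
A ball of radius $r\le1/2$ that meets $\supp\nu$ lies in a ball of radius $2r$ centered on $\supp\nu$. As $D$ is bounded, \eqref{E:reg} therefore implies \eqref{E:growth} with a fixed $\Lambda$, and $\mathcal A\subset\mathcal K$. By Theorem \ref{T:cont} it only remains to show that $\mathcal A$ is closed.

Let $(\Om_n,\nu_n)\in\mathcal A$ converge to $(\Om,\nu)\in\mathcal K$. From $\delta_{D_0}\le\delta_{\Om_n}$ we get $D_0\subset\Om$. By \eqref{E:port}, the bounds \eqref{E:reg} hold at every limit of points $x_n\in\supp\nu_n$. This covers all points of $\supp\nu$ and, by Theorem \ref{T:cont}(ii), all points of $\partial\Om\setminus\GD$. The lower bound shows that the latter belong to $\supp\nu$. Hence $\partial\Om=\GD\cup\supp\nu$.
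\end{proof}

\begin{remark}\mbox{}
\begin{enumerate}
\item[(i)] Condition (a) cannot in general be imposed on the minimizer, see Appendix \ref{A:ex}. Without it the shape may touch $\partial D$ outside $\GD$, and it is not clamped there.
\item[(ii)] Condition (b) can be kept if the rim of the clamped part is small. Let $Z$ be the closure of $\overline D\setminus(D_0\cup\GD)$, and suppose that $\mathcal H^{\min\{d,N-1\}}(Z\cap\GD)=0$. Condition (b) implies $\supp\nu\subset Z$, which is preserved in the limit. Conversely, $\supp\nu\subset Z$ implies (b), because $\nu\le C\mathcal H^d$. So in this case (b) defines a closed subclass of $\mathcal A$, and (a) is the only condition of \cite{HMRRT} that has to be given up.
\end{enumerate}
\end{remark}

\appendix

\section{Domains with the cone property are uniform}\label{A:cone}

The following fact is standard. We include a proof because the constant has to be independent of the domain.

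\begin{lemma}\label{L:cone}
Every domain $\Om\subset D$ with the $\eps$-cone property is an $(\eps',\infty)$-domain, where $\eps'>0$ depends only on $\eps$ and $D$.
\end{lemma}

\begin{proof}
Call a curve from $x$ to $y$ \emph{$\kappa$-good}, $0<\kappa\le1$, if it has length at most $|x-y|/\kappa$ and satisfies \eqref{E:cigar}. Such a curve satisfies \eqref{E:deep}, and also \eqref{E:jones} with constant $\kappa^2$.

Put $a=\sin\eps$, $r_1=\eps/6$ and $r_2=ar_1/2$. For each $x\in\Om$ there is a unit vector $\xi_x$ with
\[
\delta(y+t\xi_x)\ge at\qquad(y\in\Om,\ |y-x|\le r_1,\ 0\le t\le r_1).
\]
Indeed, if $\delta(x)<\eps/2$, take the cone direction at a nearest boundary point; otherwise any direction will do.

If $|x-y|\le r_2$, put $t=2|x-y|/a$. The polygon with vertices $x$, $x+t\xi_x$, $y+t\xi_x$, $y$ is $(a/5)$-good, since $\delta\ge|x-y|$ on its middle side.

If $|x-y|>r_2$, take a chain $x=p_0,\dots,p_m=y$ in $\Om$ with steps at most $r_2/3$ and with $m$ minimal. Non-consecutive points are more than $r_2/3$ apart, so $m\le C$. The points $q_i=p_i+(r_2/3)\xi_{p_i}$ satisfy $\delta(q_i)\ge ar_2/3$ and $|q_i-q_{i+1}|\le r_2$. Join them by the polygons just constructed, on which $\delta\ge c$ by \eqref{E:deep}, and add the segments $[x,q_0]$ and $[q_m,y]$. The resulting curve has length at most $C$. As $|x-y|>r_2$ and $D$ is bounded, it is good with a constant depending only on $\eps$ and $D$.
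\end{proof}

\section{An example of non-existence}\label{A:ex}

We show that the condition $\partial\Om\cap\partial D=\GD$ can rule out an optimal shape. Let $N=2$, $c_v=3$,
\[
D=(-2,2)\times(0,2),\quad D_0=(-1,1)\times(0,1),\quad G=(-1,1)\times(0,2),
\]
and $\GD=[-1,1]\times\{0\}$. Consider the trapezoids
\[
\Om_t=\{(x_1,x_2)\mid |x_1|<1,\ 0<x_2<\tfrac32+tx_1\},\qquad0\le t\le\tfrac12,
\]
with arclength $\nu_t$ on the three free sides. They are convex, have area $3$ and contain $D_0$. So they have the cone property with a common parameter, and Lemma \ref{L:cone} applies. For small $\eps$, $s=d=\bar c_s=1$ and $\hat c=c_d=6$, the shapes with $t<1/2$ belong to the classes of both Theorem 4 and Theorem 5 of \cite{HMRRT}.

Take $g=0$, $f=(\mathbf 1_{D\setminus\Om_{1/2}},0)$ and $c_1+c_2>0$. Since $\|f\|_{L^2(\Om_t)}\to0$ as $t\uparrow1/2$, Theorem \ref{T:well} gives $J(\Om_t,\nu_t)\to0$. Both infima are therefore zero.

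Suppose that $J(\Om,\nu)=0$ for some $(\Om,\nu)\in\mathcal K$. Then the weak solution vanishes, so $f=0$ almost everywhere in $\Om$. As the areas are equal, $\Om$ and $\Om_{1/2}$ agree up to a null set. The vertex $(1,2)$ of $\Om_{1/2}$ then lies in $\partial\Om\cap\partial D$ but not in $\GD$. Hence no domain with $\partial\Om\cap\partial D=\GD$ realizes the infimum, whatever boundary measure it carries.

\end{document}
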